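# Uniform mixing and θ∞-weak dependence: the exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequalities of Alquier and Wintenberger for bounded time series rest on the weak dependence coefficients $\theta_{\infty,n}(1)$. For a uniformly mixing series, they bound these coefficients by a multiple of $\sum_{r\le n}\varphi(r)$. We show that the right comparison is with $\sum_{r\le n}\varphi(r)/\sqrt r$. In particular, a mixing rate guarantees bounded coefficients if and only if the latter series converges. We determine the worst-case order of the coefficients for all polynomial rates, and give applications to couplings, forecasting and martingale approximation.

*Key words and phrases.* Weak dependence, uniform mixing, coupling, very weak Bernoulli processes, time series prediction.

## 1. Introduction

Risk bounds for the prediction of a time series require a measure of the influence of the past on the future. For bounded observations, Alquier and Wintenberger [2, 3] use the coefficients $\theta_{\infty,n}(1)$ of Rio [17] and Dedecker *et al.* [6]. These measure how far the past can move the expectation of a Lipschitz function of $n$ future values. Assumption **(WDP)** of [3] asks that they stay bounded in $n$. It is checked for uniformly mixing series through the inequality

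$$\theta_{\infty,n}(1)\le \Delta\sum_{r=1}^n\varphi(r),\tag{1.1}$$

where $\Delta$ is the diameter of the state space, see [2, Proposition 2.3]. This inequality comes from the maximal coupling of Goldstein [11] and treats each future date separately. Can a single past really exert the largest permitted influence at all these dates at once? If not, which mixing rate does (WDP) require?

On a finite alphabet, (WDP) is known in ergodic theory as the very weak Bernoulli property with rate $O(1/n)$, see Eberlein [9], Dehling *et al.* [8] and Bradley [4]. It then implies uniform mixing, and Burton, Denker and Fiebig [5] showed that the converse fails. To our knowledge, $\sum\varphi(r)<\infty$ has remained the best sufficient mixing rate. Later work on chains with infinite memory, such as [1, 10, 13], uses continuity or contraction of the transition kernel, which a mixing rate does not provide.

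In this paper we locate the threshold. For every bounded stationary series we prove

$$\theta_{\infty,n}(1)\le \Delta K_n\sum_{r=1}^n\frac{\varphi(r)}{\sqrt r},\qquad K_n=C\exp\Big(C\sum_{r=1}^n\frac{\varphi(r)}r\Big),$$

where $C$ is an absolute constant. We also construct two-valued series that give a matching lower bound whenever $K_n$ is bounded. Hence a mixing rate implies (WDP) exactly when

$$\sum_{r\ge1}\frac{\varphi(r)}{\sqrt r}<\infty .\tag{1.2}$$

The critical polynomial rate is thus $r^{-1/2}$ instead of $r^{-1}$.

The exponent has a simple explanation. Giving a small bias $\alpha$ to $N$ fair coins changes their law by about $\alpha\sqrt N$ in total variation, and the mean of their sum by about $\alpha N$. So the dates between $N$ and $2N$ should contribute about $\sqrt N\varphi(N)$. There are two obstacles to a proof. A Lipschitz function is not a sum over blocks, and the remote future may reveal much about a block, since uniform mixing is not symmetric in time. Moreover, truncating the tails of each block's contribution loses a logarithm. We overcome the first obstacle by transferring exponential moments between conditional laws, and the second by a stopping argument.

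Section 2 defines the coefficients. Section 3 states and discusses the main results, and Section 4 applies them. All proofs are in Section 5.

## 2. Preliminaries

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary process with values in a Polish metric space $(\mathcal X,d)$, and let $\mathfrak G_t=\sigma(X_s,s\le t)$. We write $P[f]=\int f\,dP$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

### 2.1. The dependence coefficients

The uniform mixing coefficients are

$$\varphi(r)=\sup\big\{|\mathbb P(A|B)-\mathbb P(A)|:\ B\in\mathfrak G_0,\ \mathbb P(B)>0,\ A\in\sigma(X_t,t\ge r)\big\}.$$

The weak dependence coefficients are

$$\theta_{\infty,n}(r)=\sup_{r\le j_1<\dots<j_n}\ \sup_f\big\|\mathbb E[f(X_{j_1},\dots,X_{j_n})|\mathfrak G_0]-\mathbb E f(X_{j_1},\dots,X_{j_n})\big\|_\infty ,$$

where $f$ ranges over the functions that are 1-Lipschitz for $\sum_i d(x_i,y_i)$. They are non-decreasing in $n$, with limit $\theta_{\infty,\infty}(r)$.

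We define $\theta^H_{\infty,n}(r)$ in the same way, using the Borel functions that are 1-Lipschitz for the Hamming distance $d_H(x,y)=\#\{i:x_i\ne y_i\}$.

### 2.2. The assumption on the observations

The process is *bounded* if $\mathcal X$ has finite diameter $\Delta$. Then

$$\theta_{\infty,n}(r)\le\Delta\,\theta^H_{\infty,n}(r),$$

with equality when $\mathcal X$ has two points. We therefore state our estimates for $\theta^H$. As in [3], **(WDP)** means that $X$ is bounded and $\theta_{\infty,\infty}(1)<\infty$.

## 3. Main results

We first give an upper bound valid for every process and a family of examples. The threshold and the sharp rates follow from them.

### 3.1. Upper and lower bounds

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every stationary process and every $n\ge1$,*

$$\theta^H_{\infty,n}(1)\le C\exp\Big(C\sum_{r=1}^n\frac{\varphi(r)}r\Big)\sum_{r=1}^n\frac{\varphi(r)}{\sqrt r}.$$

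*In particular, $\theta^H_{\infty,n}(1)\le n^{1/2+o(1)}$ as soon as $\varphi(r)\to0$.*

The proof is in Subsection 5.2.

**Theorem 3.2.** *Let $(\varepsilon_r)_{r\ge1}$ be a non-increasing sequence in $[0,1]$ that tends to $0$, and put*

$$A_t=\frac14\sum_{j\ge t}\frac{\varepsilon_j-\varepsilon_{j+1}}{\sqrt j}.$$

*There is a stationary $\{-1,1\}$-valued process such that, for all $n,r\ge1$, we have $\varphi(r)\le\varepsilon_r$ and*

$$\theta^H_{\infty,n}(r)\ge\frac1{14}\sum_{t=r}^{r+n-1}A_t,\qquad 
\theta^H_{\infty,n}(1)\ge\frac1{112}\sum_{i=1}^n\frac{\varepsilon_i-\varepsilon_{n+1}}{\sqrt i}.\tag{3.1}$$

### 3.2. The threshold and the sharp rates

**Theorem 3.3.** *Let $(\varepsilon_r)$ be non-increasing in $[0,1]$, and let $\mathcal C$ be the class of stationary processes with $\varphi(r)\le\varepsilon_r$ for all $r$.*

*(a) All bounded processes in $\mathcal C$ satisfy (WDP) if and only if $\sum_r\varepsilon_r/\sqrt r<\infty$. If the series diverges, there is a two-valued counterexample.*

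*(b) If $\sum_r\varepsilon_r/r<\infty$, there is $K$, depending only on this sum, such that for all $n$*

$$\frac1{112}\sum_{r=1}^n\frac{\varepsilon_r}{\sqrt r}\le\sup_{X\in\mathcal C}\theta^H_{\infty,n}(1)\le K\sum_{r=1}^n\frac{\varepsilon_r}{\sqrt r}.$$

For polynomial rates we also obtain the exact decay in the gap $r$.

**Theorem 3.4.** *If $\varphi(r)=O(r^{-b})$ with $b>0$, then*

$$\begin{cases}
\theta^H_{\infty,n}(1)=O(n^{1/2-b})&\text{if } b<1/2,\\
\theta^H_{\infty,n}(1)=O(\ln n)&\text{if } b=1/2,\\
\theta^H_{\infty,\infty}(r)=O(r^{1/2-b})&\text{if } b>1/2.
\end{cases}$$

*For each $b$, the stated order is attained by a two-valued process with $\varphi(r)\le r^{-b}$.*

Theorems 3.2–3.4 are proved in Subsection 5.3.

### 3.3. Comments on the main results

**3.3.1. Comparison with other results.** Maximal coupling gives $\theta^H_{\infty,n}(1)=O(n^{1-b})$ for $b<1$ and $\theta^H_{\infty,\infty}(r)=O(r^{1-b})$ for $b>1$. Theorem 3.4 therefore improves on it at every polynomial rate, including the summable ones. With no rate at all, (1.1) gives $o(n)$, whereas Theorem 3.1 gives $n^{1/2+o(1)}$. The exponent $1/2$ cannot be lowered, by Theorem 3.4.

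The existence of a finite-valued uniformly mixing process without (WDP) is due to [5]. Theorem 3.3 identifies all the rates at which such a process exists.

A series of the form (1.2) appears in Dedecker *et al.* [7] as a sufficient condition for moderate deviations of partial sums $S_n$. There it controls a weighted series of the norms $\|\mathbb E[S_n|\mathfrak G_0]\|_\infty$, which are allowed to grow. Here it yields a bound uniform in $n$, for all Lipschitz functions.

**3.3.2. The constants.** The factor $K_n$ cannot be replaced by an absolute constant. If all $X_t$ equal one fair sign, then $\varphi(r)=1/2$ and $\theta^H_{\infty,n}(1)=n/2$, while $\sum_{r\le n}\varphi(r)/\sqrt r\le\sqrt n$. We have not optimized $C$, and (1.1) may be numerically better for fast rates. When $\varepsilon_r\to0$ but $\sum\varepsilon_r/r=\infty$, our bounds determine the supremum in Theorem 3.3(b) only up to a factor $n^{o(1)}$.

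**3.3.3. Origin of the methods.** Stopping a uniformly mixing sequence and then discarding a short gap is a classical device for partial sums, see Peligrad [15]. Lemma 5.4 below is in the spirit of Gundy's martingale decomposition [12]. The doubling recursion in Lemma 5.6 adapts the dyadic induction used for sums by Peligrad, Utev and Wu [16]. Controlling fluctuations through the influence of the past is the martingale method of [14, 17]. The examples use the contrast between summable and square-summable perturbations, which is familiar for $g$-measures [13].

## 4. Applications

In this section we assume (1.2), so that $\vartheta:=\theta^H_{\infty,\infty}(1)$ is finite. The proofs are in Subsection 5.5.

### 4.1. Couplings

**Corollary 4.1.** *Let $\mathcal X$ be finite. On an extension of the probability space there is a copy $(X_t^*)_{t\ge1}$ of $(X_t)_{t\ge1}$, independent of $\mathfrak G_0$, such that*

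$$\mathbb E\big[\#\{t\ge1:X_t\ne X^*_t\}\,\big|\,\mathfrak G_0\big]\le\vartheta\quad\text{a.s.}$$

### 4.2. Forecasting along the observed path

Let $\mathcal X$ be a closed bounded subset of a separable Hilbert space. As in [2], consider predictors $f$ of memory $p$ such that

$$\|f(x)-f(y)\|\le\sum_{j=1}^pa_j\|x_j-y_j\|,\qquad\sum_{j=1}^pa_j\le L,$$

with risk $R(f)=\mathbb E\|X_0-f(X_{-1},\dots,X_{-p})\|$. Since (WDP) holds, the oracle inequality [3, Theorem 3.1] applies under its complexity assumptions. It concerns the risk on an independent copy of the series. The next result compares that risk with the loss on the continuation of the observed path.

**Corollary 4.2.** *Let $\hat f$ be such a predictor, chosen measurably from the observations up to time $n$. For every horizon $N$, almost surely,*

$$\Big|\mathbb E\Big[\sum_{t=n+1}^{n+N}\|X_t-\hat f(X_{t-1},\dots,X_{t-p})\|\,\Big|\,\mathfrak G_n\Big]-NR(\hat f)\Big|\le\Delta\big(Lp+(1+L)\vartheta\big).$$

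*No mixing rate violating (1.2) guarantees a deterministic bound uniform in $N$, even for a constant predictor.*

### 4.3. Martingale approximation

**Corollary 4.3.** *For every bounded Borel $h:\mathcal X\to\mathbb R$, we can write*

$$h(X_t)-\mathbb Eh(X_0)=d_t+G_{t-1}-G_t,$$

*where $(d_t)$ and $(G_t)$ are bounded, stationary and adapted, and $\mathbb E[d_t|\mathfrak G_{t-1}]=0$.*

## 5. Proofs

We reduce the problem to a finite alphabet and then work with all conditional laws at once. The lemmas are stated first and proved in Subsection 5.4.

### 5.1. Useful lemmas

**Lemma 5.1.** *Let $Y$ be a random element of $\mathcal X^n$, let $f$ be Borel and 1-Lipschitz for $d_H$, and let $\eta>0$. There are a Borel map $\pi$ from $\mathcal X$ to a finite set $\mathcal A$ and a function $\tilde f$ on $\mathcal A^n$, 1-Lipschitz for $d_H$, such that $\mathbb E|f(Y)-\tilde f(\pi Y_1,\dots,\pi Y_n)|\le\eta$.*

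Fix such a map $\pi$ and dates $0=j_0<j_1<\dots<j_n$, and put $Z_i=\pi(X_{j_i})$.

For $0\le t\le n$, let $\Omega_t=\mathcal A^{\{t+1,\dots,n\}}$. The set $\Omega_n$ is a singleton, and any time index larger than $n$ is read as $n$. Let $\mathcal P_t$ be the set of laws of $(Z_{t+1},\dots,Z_n)$ given an event of $\mathfrak G_{j_t}$ of positive probability. Let $\Lambda_t$ be the set of functions on $\Omega_t$ that are 1-Lipschitz for $d_H$. Let $\Lambda_{t,\ell}$ consist of those that depend only on the coordinates up to $t+\ell$.

For a word $z=(z_{t+1},\dots,z_u)$, we write $f_z=f(z,\cdot)$, and $z^-$ for $z$ without its last letter. For $P\in\mathcal P_t$, we write $P(z)$ for the probability of the cylinder of $z$, and $P_z$ for the conditional law on $\Omega_u$. If $P(z)=0$, we let $P_z$ be the unconditional law of $(Z_{u+1},\dots,Z_n)$. The definitions give two properties:

- If $P\in\mathcal P_t$, then $P_z$ and the marginal of $P$ on $\Omega_u$ belong to $\mathcal P_u$.
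- If $P,Q\in\mathcal P_t$ and $i\ge0$, their marginals on $\Omega_{t+i}$ are within $2\varphi(i+1)$ in total variation.

Given a property of words, a word is *stopped* if it has the property and none of its proper prefixes does. The empty word counts as a prefix. Stopped words have disjoint cylinders.

We measure the size of a function on $\Omega_t$ by

$$\|f\|_P=\inf\{m>0:P[e^{|f|/m}]\le2\},\qquad \|f\|_*=\sup_{P\in\mathcal P_t}\|f\|_P .$$

Finally, let $g$ be the least positive integer such that $\varphi(g)\le1/8$ or $g=n+1$. Since $\varphi(i)>1/8$ for $i<g$,

$$g\le\exp\Big(8\sum_{i=1}^n\varphi(i)/i\Big).\tag{5.1}$$

The next lemma transfers an exponential moment from one conditional law to any other.

**Lemma 5.2.** *For $P,Q\in\mathcal P_t$, $f\in\Lambda_t$ and $m\ge g$,*

$$P\big[e^{|f|/(12m)}\big]\le2\,Q\big[e^{|f|/m}\big]^{1/12}.\tag{5.2}$$

*Consequently, if $Q[e^{|f|/m}]\le2^\kappa$ for some $Q\in\mathcal P_t$, then $\|f\|_*\le(12+\kappa)m$.*

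Call $f$ *$\sigma$-subgaussian* under $P$ if $P[e^{\lambda(f-P[f])}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Let $\sigma_\ell$ be the least $\sigma$ that works for all $t$, all $P\in\mathcal P_t$ and all $f\in\Lambda_{t,\ell}$. It is non-decreasing in $\ell$, and $\sigma_\ell\le\ell/2$ by Hoeffding's lemma. Put

$$s_\ell=168\max_{1\le r\le\ell}\frac{\sigma_r\vee g}{\sqrt r}.$$

We can now average out a block of coordinates at a cost of the order of the square root of its length.

**Lemma 5.3.** *For $f\in\Lambda_{t,\ell}$ and an integer $r\ge0$, we can write $f=f'+2D$. Here $f'\in\Lambda_{t+r}$ depends only on coordinates up to $t+\ell$, and $D\in\Lambda_{t,\ell}$ satisfies $\|D\|_*\le s_\ell\sqrt r$. If $r=0$, then $D=0$.*

For $M\ge1$, an *$M$-envelope* is a non-increasing function $\omega:(0,\infty)\to[0,\infty)$ such that $\omega(i)\ge\varphi(i)$ for all integers $i\ge1$ and $\omega(x/256)\le M\omega(x)$ for all $x>0$. For example,

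$$\bar\varphi(x)=\frac1x\int_0^x\varphi(\lceil y\rceil)\,dy$$

is a $256$-envelope. The following lemma is the central step. Truncation alone would give a factor $\delta\ln(e/\delta)$, where $\delta=\|P-Q\|$, and would miss the threshold.

**Lemma 5.4.** *Let $\omega$ be an $M$-envelope. There is $C_M$, depending only on $M$, with the following property. For all $x\ge1$, $P,Q\in\mathcal P_t$ and $f\in\Lambda_{t,\ell}$ with $\|f\|_*\le s_\ell\sqrt x$,*

$$|P[f]-Q[f]|\le C_M\,s_\ell\sqrt x\,\big(\|P-Q\|+\omega(x)\big).\tag{5.3}$$

Summing over blocks removes the restriction on the size of $f$.

**Lemma 5.5.** *Let $\omega$ be an $M$-envelope and $r\ge1$ an integer. Let $P,Q\in\mathcal P_t$ have marginals on $\Omega_{t+i}$ within $2\varphi(r+i)$ for all $i\ge0$, which always holds for $r=1$. Then, for $f\in\Lambda_{t,\ell}$,*

$$|P[f]-Q[f]|\le6C_Ms_\ell\sum_{k\ge0:\ (2^k-1)r<\ell}\sqrt{2^kr}\ \omega(2^kr).$$

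This estimate in turn controls the constant $s_n$ that appears in it.

**Lemma 5.6.** *For an absolute constant $C$, we have $s_n\le K_n:=C\exp\big(C\sum_{i\le n}\varphi(i)/i\big)$.*

### 5.2. Proof of Theorem 3.1

Fix $r\le j_1<\dots<j_n$, a Borel function $f$ that is 1-Lipschitz for $d_H$, and $B\in\mathfrak G_0$ with $\mathbb P(B)>0$. Apply Lemma 5.1 to $Y=(X_{j_1},\dots,X_{j_n})$. Let $P$ be the law of $Z$ given $B$, and $Q$ its unconditional law. Then

$$|\mathbb E[f(Y)|B]-\mathbb Ef(Y)|\le|P[\tilde f]-Q[\tilde f]|+\eta+\eta/\mathbb P(B).$$

Both laws belong to $\mathcal P_0$. Since $j_{i+1}\ge r+i$, their marginals on $\Omega_i$ are within $\varphi(r+i)$. Lemmas 5.5 and 5.6 therefore bound the first term on the right, independently of $\pi$. Let $\eta\to0$ and take the supremum over $B$, $f$ and the dates. For every $M$-envelope we obtain

$$\theta^H_{\infty,n}(r)\le6C_MK_n\sum_{k\ge0:\ (2^k-1)r<n}\sqrt{2^kr}\ \omega(2^kr).\tag{5.4}$$

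For $r=1$ and $\omega=\bar\varphi$, the sum equals

$$\sum_{2^k\le n}2^{-k/2}\sum_{i\le2^k}\varphi(i)\le4\sum_{i\le n}\frac{\varphi(i)}{\sqrt i}.$$

This proves the inequality, after enlarging $C$. If $\varphi(i)\to0$, then $\sum_{i\le n}\varphi(i)/i=o(\ln n)$, which gives the last assertion. ∎

### 5.3. Proofs of Theorems 3.2, 3.3 and 3.4

*Proof of Theorem 3.2.* Put $\alpha_0=1/4$ and $\alpha_j=(\varepsilon_j-\varepsilon_{j+1})/(4\sqrt j)$ for $j\ge1$, so that $A_t=\sum_{j\ge t}\alpha_j$. Let $(\xi_t)$ be independent fair signs. Given $\xi$, let the $X_t\in\{-1,1\}$ be independent with means

$$\mu_t=\sum_{j\ge0}\alpha_j\xi_{t-j}\in[-1/2,1/2].$$

The process $X$ is stationary and centered.

We first bound $\varphi(r)$. Take two sequences $\xi,\xi'$ that agree at positive dates. For $t\ge1$, we have $|\mu_t-\mu'_t|\le2A_t$. The Kullback divergence between the two conditional laws of $X_t$ is at most their $\chi^2$ divergence, which is

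$$\frac{(\mu_t-\mu_t')^2}{1-\mu_t'^2}\le\frac{16}3A_t^2.$$

By the inequalities of Pinsker and Minkowski, the two product laws of $(X_t)_{t\ge r}$ are within

$$2\Big(\sum_{t\ge r}A_t^2\Big)^{1/2}\le2\sum_{j\ge r}\alpha_j\sqrt j\le\varepsilon_r$$

in total variation. Conditioning on an event of $\mathfrak G_0$ affects the law of $(X_t)_{t\ge r}$ only through the law of $(\xi_s)_{s\le0}$. Convexity of total variation then gives $\varphi(r)\le\varepsilon_r$.

For the lower bound, let $B_k=\{X_{-k}=\dots=X_0=1\}$. The likelihood

$$\mathbb P(B_k|\xi)=\prod_{t=-k}^0\frac{1+\mu_t}2$$

has factors that are non-decreasing in each $\xi_s$. Hence $\mathbb E[\xi_s|B_k]\ge0$ for all $s$. If $-k\le s\le0$, changing $\xi_s$ from $-1$ to $1$ multiplies the factor of index $s$ by at least $4/3$. For these $s$ we get $\mathbb E[\xi_s|B_k]\ge1/7$. Thus, for $t\ge1$,

$$\mathbb E[X_t|B_k]=\mathbb E[\mu_t|B_k]\ge\frac17\sum_{j=t}^{t+k}\alpha_j.$$

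Letting $k\to\infty$ gives

$$\Big\|\mathbb E\Big[\sum_{t=r}^{r+n-1}X_t\,\Big|\,\mathfrak G_0\Big]\Big\|_\infty\ge\frac17\sum_{t=r}^{r+n-1}A_t.\tag{5.5}$$

Half the sum of the coordinates is 1-Lipschitz for $d_H$, which proves the first bound in (3.1). The second follows from $\sum_{i\le j}i^{-1/2}\le2\sqrt j$, since

$$\sum_{t\le n}A_t\ge\frac14\sum_{j\le n}(\varepsilon_j-\varepsilon_{j+1})\sqrt j\ge\frac18\sum_{i\le n}\frac{\varepsilon_i-\varepsilon_{n+1}}{\sqrt i}.\qquad∎$$

*Proof of Theorem 3.3.* Sufficiency in (a) and the upper bound in (b) follow from Theorem 3.1.

Suppose that $\sum\varepsilon_r/\sqrt r=\infty$. If $\varepsilon_r$ has a positive limit, replace it by $\varepsilon_r\wedge r^{-1/2}$, which keeps the series divergent. Theorem 3.2 now applies, and the second bound in (3.1) tends to infinity by monotone convergence.

For the lower bound in (b), apply Theorem 3.2 to the sequence $\varepsilon_r\mathbb 1_{r\le n}$. ∎

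*Proof of Theorem 3.4.* The sequence $K_n$ is bounded, so Theorem 3.1 covers $b\le1/2$. For $b>1/2$, use (5.4) with $\omega(x)=cx^{-b}$, which is a $256^b$-envelope for $c$ large enough. The sum is geometric and is $O(r^{1/2-b})$, uniformly in $n$.

For the lower bounds, take $\varepsilon_r=r^{-b}$ in Theorem 3.2. Then $A_t\ge(\varepsilon_t-\varepsilon_{2t})/(4\sqrt{2t})=c_bt^{-b-1/2}$ with $c_b>0$, and the first bound in (3.1) concludes. ∎

### 5.4. Proofs of Lemmas 5.1–5.6

*Proof of Lemma 5.1.* We may assume $0\le f\le n$. By Lusin's theorem, there is a non-empty compact $\mathcal K\subset\mathcal X^n$ such that $f|_{\mathcal K}$ is continuous and $\mathbb P(Y\notin\mathcal K)\le\eta/(2n)$. The union of the projections of $\mathcal K$ is compact. Split it into finitely many Borel cells of diameter at most $1/k$, and add its complement as one more cell. Let $\pi_k$ map each point to its cell, acting coordinatewise on vectors.

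We claim that, for some $k$,

$$f(x)-f(y)\le d_H(\pi_kx,\pi_ky)+\eta/2\quad\text{for all }x,y\in\mathcal K.$$

Otherwise, choose a violating pair for each $k$. Along a subsequence, the pairs converge to some $(x,y)\in\mathcal K^2$, and the set $I$ of coordinates whose cells differ is constant. Then $x_i=y_i$ for $i\notin I$, whereas $f(x)-f(y)\ge|I|+\eta/2$. This is a contradiction.

Take $\pi=\pi_k$ and $\tilde f(a)=n\wedge\inf_{y\in\mathcal K}\{f(y)+d_H(a,\pi y)\}$. This function is 1-Lipschitz with values in $[0,n]$, and $|f(x)-\tilde f(\pi x)|\le\eta/2$ on $\mathcal K$. ∎

*Proof of Lemma 5.2.* We first prove, by induction on $j\ge0$, that for all $t$, all $P,Q\in\mathcal P_t$, all $f\in\Lambda_t$ and all real $y$,

$$Q(f>y)<4^{-j}\quad\Longrightarrow\quad P(f>y+jg)\le2^{-j}.\tag{5.6}$$

The case $j=0$ is trivial. Let $j\ge1$, and let $F\in\Lambda_{t+g-1}$ be the minimum of $f$ over its first $g-1$ coordinates. Then $F\le f\le F+g-1$. By the definition of $g$, the marginals $P',Q'$ on $\Omega_{t+g-1}$ satisfy $\|P'-Q'\|\le1/4$.

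Stop words $z$ according to the property $Q'_z(F_z>y)\ge4^{1-j}$. The empty word is not stopped. The stopped cylinders cover $\{F>y\}$, because every full word in this set has the property. Summing over stopped words,

$$\sum_zQ'(z)\le4^{j-1}Q'(F>y)\le\frac14,\qquad\text{so}\qquad\sum_zP'(z)\le\frac12 .$$

Fix a stopped word $z$ ending at $u$. Put $h(w)=\min_{a\in\mathcal A}F(z^-,a,w)$, so that $h\in\Lambda_u$. Let $Q''\in\mathcal P_u$ be the marginal of $Q'_{z^-}$ on $\Omega_u$. Since $z^-$ does not have the stopping property,

$$Q''(h>y)\le Q'_{z^-}(F_{z^-}>y)<4^{1-j}.$$

The induction hypothesis gives $P'_z(h>y+(j-1)g)\le2^{1-j}$. On the cylinder of $z$ we have $f\le h+g$. Also, $f>y+jg$ implies $F>y$. Summing over stopped words proves (5.6).

Now let $W=Q[e^{|f|/m}]$. Markov's inequality gives $Q(|f|>m\ln W+jm\ln4)<4^{-j}$. Apply (5.6) to $|f|$ and use $m\ln4+g\le3m$. The variable $V=(|f|-m\ln W)/(3m)$ then satisfies $P(V>j)\le2^{-j}$ for all integers $j\ge0$. By stochastic domination,

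$$P[e^{V/4}]\le\sum_{j\ge1}2^{-j}e^{j/4}<2,$$

which is (5.2). The last assertion follows from Jensen's inequality with exponent $1/(1+\kappa/12)$. ∎

*Proof of Lemma 5.3.* Let $r\ge1$ and fix $P\in\mathcal P_t$. Let $P_1$ be its marginal on the first $r$ coordinates and $P_2$ its marginal on $\Omega_{t+r}$. Define

$$f'(w)=P_1[f(\cdot,w)],\qquad D=(f-f')/2,\qquad m=\sigma_{r\wedge\ell}\vee g.$$

Both functions belong to the required classes. For each $w$, the function $2D(\cdot,w)$ is centered and $m$-subgaussian under $P_1$. Hence

$$(P_1\otimes P_2)[e^{|D|/m}]\le2e^{1/8}\le4.$$

For each value $z$ of the first block, apply (5.2) to $D_z$ and the laws $P_z,P_2\in\mathcal P_{t+r}$. With Jensen's inequality, this gives

$$P[e^{|D|/(12m)}]\le2\sum_zP_1(z)\,P_2[e^{|D_z|/m}]^{1/12}\le2\cdot4^{1/12}\le4.$$

A second application of Lemma 5.2 yields $\|D\|_*\le14\cdot12m\le s_\ell\sqrt r$. ∎

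*Proof of Lemma 5.4.* Fix $\ell$. Let $\Gamma$ be the least constant for which (5.3) holds for all $t,x,P,Q,f$. It is finite, because $|P[f]-Q[f]|\le n\|P-Q\|$. Choose an integer $\kappa\ge2$, depending only on $M$, such that

$$2^{1-\kappa}\cdot40(\kappa+14)M\le1/4,$$

and put $\beta=\kappa+13$. We shall show that $\Gamma\le2\beta+\Gamma/4$, so that $C_M=3\beta$ works.

Let $t,x,P,Q,f$ be as in the statement. Write $\delta=\|P-Q\|$ and $m=s_\ell\sqrt x$, and note that $m\ge168g$.

*Step 1: stopping.* Stop words according to the property $Q_z[e^{|f_z|/m}]>2^\kappa$. Since $Q[e^{|f|/m}]\le2$, the empty word is not stopped and

$$\sum_zQ(z)\le2^{1-\kappa}.\tag{5.7}$$

Outside the stopped cylinders, $|f|\le\kappa m$.

Let $z$ be a stopped word ending at $u$, and let $Q''$ be the marginal of $Q_{z^-}$ on $\Omega_u$. Changing the last letter of $z$ changes $f$ by at most $1$, so

$$Q''[e^{|f_z|/m}]\le e^{1/m}2^\kappa\le2^{\kappa+1}.$$

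By Lemma 5.2,

$$\|f_z\|_*\le\beta m.\tag{5.8}$$

Let $F$ equal $P_z[f_z]$ on the cylinder of each stopped word $z$, and $f$ elsewhere. Then $|F|\le\beta m$ and $P[F]=P[f]$. Therefore

$$|P[f]-Q[f]|\le2\beta m\delta+\sum_zQ(z)\,\big|P_z[f_z]-Q_z[f_z]\big|.\tag{5.9}$$

Put $\delta_z=\|P_z-Q_z\|$. We have

$$Q(z)(P_z-Q_z)=\big(P(z)P_z-Q(z)Q_z\big)+\big(Q(z)-P(z)\big)P_z.$$

Taking half the $\ell^1$ norms and summing over the disjoint stopped cylinders gives

$$\sum_zQ(z)\delta_z\le2\delta.\tag{5.10}$$

*Step 2: removing a block after the stop.* Let $r=\lfloor x/256\rfloor$ and write $f_z=f'+2D$ as in Lemma 5.3. Then $\|D\|_*\le s_\ell\sqrt{x/256}=m/16$. If $r\ge1$, the definition of $\Gamma$ at the scale $x/256\ge1$ gives

$$2\,|P_z[D]-Q_z[D]|\le\frac{\Gamma m}8\big(\delta_z+M\omega(x)\big).\tag{5.11}$$

If $r=0$, this holds because $D=0$.

By (5.8), $\|f'\|_{Q_z}\le(\beta+1)m$. Regard $f'$ as an element of $\Lambda_{u+r,\ell}$. Lemma 5.2 gives $\|f'\|_*\le13(\beta+1)m$, and this bound equals $s_\ell\sqrt{x'}$ for some $x'\ge x$. The marginals of $P_z$ and $Q_z$ on $\Omega_{u+r}$ are within

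$$2\varphi(r+1)\le2\omega(x/256)\le2M\omega(x).$$

Since $\omega(x')\le\omega(x)$, the definition of $\Gamma$ at the scale $x'$ gives

$$|P_z[f']-Q_z[f']|\le39(\beta+1)M\,\Gamma m\,\omega(x).\tag{5.12}$$

*Step 3: conclusion.* Insert (5.11) and (5.12) into (5.9), and use (5.7) and (5.10):

$$\begin{aligned}|P[f]-Q[f]|&\le2\beta m\delta+\frac{\Gamma m\delta}4+2^{1-\kappa}\cdot40(\beta+1)M\,\Gamma m\,\omega(x)\\&\le\Big(2\beta+\frac\Gamma4\Big)\,m\,\big(\delta+\omega(x)\big).\end{aligned}$$

By the minimality of $\Gamma$, we get $\Gamma\le2\beta+\Gamma/4$. ∎

*Proof of Lemma 5.5.* Put $t_k=t+(2^k-1)r$ and $f_0=f$. While $t_k<t+\ell$, apply Lemma 5.3 to $f_k\in\Lambda_{t_k,\,t+\ell-t_k}$ with block length $2^kr$. This gives $f_k=f_{k+1}+2D_k$, where $D_k\in\Lambda_{t_k,\ell}$ and $\|D_k\|_*\le s_\ell\sqrt{2^kr}$. The last $f_k$ obtained is constant.

The marginals of $P$ and $Q$ on $\Omega_{t_k}$ are within $2\varphi(2^kr)$. By Lemma 5.4,

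$$|P[D_k]-Q[D_k]|\le3C_Ms_\ell\sqrt{2^kr}\,\omega(2^kr),$$

and it remains to sum over $k$. ∎

*Proof of Lemma 5.6.* Let $\tau_\ell$ be the supremum of $|P[f]-Q[f]|$ over all $t$, all $P,Q\in\mathcal P_t$ and all $f\in\Lambda_{t,\ell}$. We claim that

$$\sigma_{2\ell}\le\sqrt2\,\sigma_\ell+\tau_\ell.\tag{5.13}$$

Take $f\in\Lambda_{t,2\ell}$ and $P\in\mathcal P_t$. Let $z$ denote the first $\ell$ letters, and let $P_2$ be the marginal of $P$ on $\Omega_{t+\ell}$. Given $z$, the function $f_z$ is $\sigma_\ell$-subgaussian. Its conditional mean is

$$P_z[f_z]=P_2[f_z]+e(z),\qquad|e(z)|\le\tau_\ell.$$

As a function of $z$, the first term belongs to $\Lambda_{t,\ell}$ and is $\sigma_\ell$-subgaussian. The second is $\tau_\ell$-subgaussian by Hoeffding's lemma. By Hölder's inequality, their sum is $(\sigma_\ell+\tau_\ell)$-subgaussian. Integrating first over the second block and then over $z$ gives $\sigma_{2\ell}^2\le\sigma_\ell^2+(\sigma_\ell+\tau_\ell)^2$, which implies (5.13).

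Put $v_k=g\vee\max_{j\le k}2^{-j/2}\sigma_{2^j}$. Then $v_0=g$ and $s_{2^k}\le168\sqrt2\,v_k$. Lemma 5.5 with $r=1$ and $\omega=\bar\varphi$ bounds $\tau_{2^k}$. Together with (5.13), it gives, for an absolute constant $c$,

$$v_{k+1}\le v_k\Big(1+c\sum_{j=0}^k2^{(j-k)/2}\,\bar\varphi(2^j)\Big).$$

Iterating up to $k_0=\lceil\log_2n\rceil$, we get

$$v_{k_0}\le g\exp\Big(4c\sum_{2^j\le n}\bar\varphi(2^j)\Big)\le g\exp\Big(8c\sum_{i\le n}\frac{\varphi(i)}i\Big).$$

The result follows from $s_n\le s_{2^{k_0}}$ and (5.1). ∎

### 5.5. Proofs of the results in Section 4

On a bounded Polish space, the Kantorovich distance is a supremum over a fixed countable family of Lipschitz functions. So, almost surely, the conditional law of $(X_1,\dots,X_N)$ given $\mathfrak G_0$ is within $\theta_{\infty,N}(1)$ of the unconditional law for this distance.

*Proof of Corollary 4.1.* Give $\mathcal X$ the discrete metric. For each $N$, choose an optimal coupling of these two laws, measurably in the past. This is possible because the problem is a finite linear program. We obtain a copy $(X_1^*,\dots,X_N^*)$ independent of $\mathfrak G_0$, which we extend by a constant letter. For $k\le N$ and every cylinder $B\in\mathfrak G_0$,

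$$\mathbb E\Big[\mathbb 1_B\sum_{t\le k}\mathbb 1_{X_t\ne X_t^*}\Big]\le\vartheta\,\mathbb P(B).$$

The laws of $(X,X^*)$ have a weak limit point on the compact space $\mathcal X^{\mathbb Z}\times\mathcal X^{\mathbb N}$. The marginal laws, the independence and this inequality are all conditions on cylinders, so they pass to the limit. Extend the inequality to all $B\in\mathfrak G_0$ by a monotone class argument, and let $k\to\infty$. ∎

*Proof of Corollary 4.2.* Given $\mathfrak G_n$, the cumulative loss is a $(1+L)$-Lipschitz function of $(X_{n+1},\dots,X_{n+N})$. Replacing this vector by the corresponding values of an independent copy of $X$ changes the conditional mean by at most $(1+L)\Delta\vartheta$. Replacing the $p$ initial values as well, with $\hat f$ kept fixed, costs at most $\Delta Lp$. The resulting conditional mean is $NR(\hat f)$.

For the last assertion, take the counterexample of Theorem 3.3(a) and $\hat f\equiv1$. The loss at time $t$ is $1-X_t$, and the lower bound (5.5) with $r=1$ diverges with the horizon. ∎

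*Proof of Corollary 4.3.* Work on the canonical space with shift $S$. Put $U=h(X_0)-\mathbb Eh(X_0)$, and let $TV=\mathbb E[V\circ S|\mathfrak G_0]$, a contraction of $L^2(\mathfrak G_0)$. The sums $V_k=\sum_{i=1}^kT^iU$ satisfy $\|V_k\|_\infty\le2\|h\|_\infty\vartheta$. Their averages $\bar V_N=N^{-1}\sum_{k\le N}V_k$ therefore have a bounded weak limit point $G$ in $L^2(\mathfrak G_0)$.

Since $(I-T)\bar V_N=TU-TV_N/N$, we have $G-TG=TU$. It suffices to take $G_t=G\circ S^t$ and $d_t=U\circ S^t+G_t-G_{t-1}$. ∎
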